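# SHARP STABILITY AND SAMPLE COMPLEXITY OF THE OPTIMAL GRADIENT OF A CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

All solutions of a differentiable convex program share one gradient. We determine how stable this vector is and how many noisy gradient evaluations are needed to find it. The results hold for each compact convex feasible set of diameter $D>0$ in $R^n$, $n\ge2$, in the worst case over convex objectives with $L$-Lipschitz gradient on $R^n$. Both answers depend only on $\kappa(h)$, the largest ratio of diameter to height among the caps of height $h$ of the feasible set. For noise level $\sigma$, accuracy $\varepsilon\le\min\{\sigma,LD\}$ and failure probability $\beta\le1/8$, the minimax number of evaluations is $(\sigma\kappa(\varepsilon/L)/\varepsilon)^2\log(1/\beta)$, up to absolute constants. Its order is at least $\varepsilon^{-3}$, with equality exactly for strongly convex sets, and at most $\varepsilon^{-4}$, with equality exactly when the boundary contains a segment. For a family of sets running from the ball to the cylinder we obtain the complexity at every noise level, provided the dimension is large. On the ball, exact gradients then require order $\varepsilon^{-1/2}\log(1/\varepsilon)$ evaluations, and this many suffice. The sample complexity formula extends to non-smooth objectives whose subgradient jumps are small compared with $\varepsilon$.

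convex programs * optimal gradient * error bounds * oracle complexity

Mangasarian [13] proved that the gradient of a differentiable convex function $f$ takes a single value $\bar g=\bar g(f)$ on the solution set of $\min_{x\in X}f(x)$. We call it the *optimal gradient*. By his characterization, the solutions are the points $x$ that minimize $\bar g\cdot x$ over $X$ and satisfy $\nabla f(x)=\bar g$. The vector also carries the shadow prices: for constraints $Ax\ge b$, every optimal multiplier $u$ satisfies $A^{\mathrm T}u=\bar g$. In [13], $\bar g$ is read off from an exact solution. We ask how well it can be known without one.

The usual answer combines the inequality $|\nabla f(x)-\bar g|^2\le2L(f(x)-\min_Xf)$ with a fast minimization method. In dual form, this gives the $O(1/k)$ primal rate of Beck and Teboulle [2]. Ouyang and Xu [15] prove related lower bounds for constraints accessed through matrix-vector products. With Lan's method [10], the inequality yields accuracy $\varepsilon$ after
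$$O\big(LD/\varepsilon+\sigma^2L^2D^2/\varepsilon^4\big)$$
gradient evaluations. Nearby problems are much cheaper. Approximate stationarity costs $O(\varepsilon^{-1/2})$ exact gradients [11], or $\varepsilon^{-2}$ noisy ones up to logarithms [1, 6]. The order $\varepsilon^{-2}$ also holds asymptotically for solutions that satisfy second order conditions [4].

We show that, in the worst case over objectives, no compact feasible set with more than one point admits the order $\varepsilon^{-2}$ for $\bar g$ when $n\ge2$, and we identify the correct order for each set. It is classical that curvature of $X$ speeds up minimization when the gradient stays away from zero [12]. For the role of the shape of $X$ in methods based on linear minimization, see [9, 16]. Here no lower bound on the gradient is assumed.

Throughout, $X\subset R^n$ is compact and convex with diameter $D>0$, $n\ge2$, and $|\cdot|$ is the Euclidean norm. The class $\mathcal F_L$ consists of the convex functions on $R^n$ with $L$-Lipschitz gradient. A *cap* of height $h$ is a set
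$$C(e,h):=\{x\in X\mid e\cdot x\le\min_{y\in X}e\cdot y+h\},\qquad |e|=1.$$
For $h>0$ define
$$w(h):=\max_{|e|=1}\operatorname{diam}C(e,h),\qquad\kappa(h):=w(h)/h.\tag{1}$$
The maximum is attained by compactness. Our first lemma collects the geometry that we need. Its last part is an analogue for sets of Figiel's monotonicity property of the modulus of convexity of a norm [5].

**Lemma 1.** *(i) $w$ is non-decreasing, $\kappa$ is non-increasing, and $w(h)=D$ for $h\ge D$.*

*(ii) If $x,y\in X$ and $|x-y|>2w(h)$, then $X$ contains the ball of radius $h$ about $(x+y)/2$.*

*(iii) $\kappa(H)\le12\sqrt{h/H}\,\kappa(h)$ for $0<h\le H$.*

*In particular,*
$$\max\{1,\tfrac1{12}\sqrt{D/h}\}\le\kappa(h)\le D/h\qquad\text{for }0<h\le D.\tag{2}$$

**Proof.** (i) Shrinking $C(e,h)$ by a factor $t\le1$ towards a minimizer of $e\cdot x$ maps it into $C(e,th)$. Hence $w(th)\ge tw(h)$. The rest is immediate.

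(ii) Otherwise separation gives a unit vector $e$ with $e\cdot(x+y)/2<\min_{z\in X}e\cdot z+h$. Then $x,y\in C(e,2h)$, so $|x-y|\le w(2h)\le2w(h)$.

(iii) We must show $w(h)\ge w(H)\sqrt{h/H}/12$, and may assume $h\le D$. Take $x,y\in X$ at distance $\ell>0$, put $u=(y-x)/\ell$, and let $v$ be a unit vector orthogonal to $u$. The function
$$\phi(s):=\min\{v\cdot(z-x)\mid z\in X,\ u\cdot(z-x)=s\}$$
is convex on its domain and non-positive on $[0,\ell]$. We claim that if $\phi\ge-M$ on $[0,\ell]$ and $h\le2M$, then
$$w(h)\ge\ell\sqrt{h/(72M)}.\tag{3}$$

On $[\ell/3,2\ell/3]$ the right derivative $\phi'$ lies in $[-3M/\ell,3M/\ell]$. Cut this interval into $k=\lceil\sqrt{2M/h}\,\rceil$ equal parts. On one part $[a,b]$ the derivative increases by at most $6M/(k\ell)$, so
$$\phi(b)-\phi(a)-\phi'(a)(b-a)\le2M/k^2\le h.$$
The vector $v-\phi'(a)u$ has norm at least one. Therefore the cap of height $h$ in its direction contains points attaining $\phi(a)$ and $\phi(b)$. Their distance is at least $\ell/(3k)$, and $k\le2\sqrt{2M/h}$ gives (3).

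If $w(H)<2H$, apply (3) to a diameter of $X$ with $M=D$. Since $w(H)^2\le2HD$, this suffices.

If $w(H)\ge2H$, choose $x,y\in C(e,H)$ with $\ell=w(H)$. Then $|e\cdot u|\le1/2$, so we can choose $v$ with $e=(e\cdot u)u+\lambda v$ and $\lambda\ge1/2$. For $s\in[0,\ell]$ the point $x+su$ lies in the cap, whence $\lambda\phi(s)\ge-H$. Now apply (3) with $M=2H$.

Finally, (2) follows from (i), (iii) and $\kappa(D)=1$. □

Every wide cap produces two nearby quadratic programs whose optimal gradients are far apart.

**Lemma 2.** *Let $\kappa(h)\ge32$. There are a quadratic $f_0\in\mathcal F_L$, a point $y\in X$ with $\nabla f_0(y)=0$, and a vector $c$ with $|c|=4Lh/\kappa(h)$, such that $f_1(x):=f_0(x)+c\cdot x$ satisfies*
$$|\bar g(f_1)-c|\ge\tfrac7{16}Lh,\qquad|\bar g(f_1)|\ge\tfrac5{16}Lh.$$

**Proof.** Choose $y,z\in C(e,h)$ with $|z-y|=w(h)$, and put
$$\tau(x):=\frac{(z-y)\cdot(x-y)}{|z-y|^2},\qquad\xi(x):=e\cdot(x-y)+4h\tau(x),$$
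$$f_0:=\tfrac L4\xi^2,\qquad c:=-4Lh^2\nabla\tau.$$
Since $|\nabla\xi-e|=4/\kappa(h)\le1/8$, we have $f_0\in\mathcal F_L$. Also $3h\le\xi(z)\le5h$.

Let $\bar x$ minimize $f_1$ on $X$ and let $s=\xi(\bar x)$. The minimum principle $\nabla f_1(\bar x)\cdot(z-\bar x)\ge0$ reads
$$s(\xi(z)-s)\ge8h^2(1-\tau(\bar x)).\tag{4}$$
Suppose $s<h$. From $e\cdot(\bar x-y)\ge-h$ we get $\tau(\bar x)<1/2$, so the right side of (4) exceeds $4h^2$. The left side is non-positive if $s\le0$, and at most $s(5h-s)<4h^2$ otherwise. This contradiction shows that $s\ge h$.

Both estimates now follow from $\bar g(f_1)=\frac L2s\nabla\xi+c$ and $|c|\le Lh/8$. □

For $x\in X$, measure the violation of the minimum principle by
$$r(x):=\min\{|\nabla f(x)-p|\mid p\cdot(y-x)\ge0\text{ for all }y\in X\}.$$
Lemma 1 of [13] says that $r(x)=0$ implies $\nabla f(x)=\bar g$. Here is its sharp quantitative form.

**Theorem 1** (Error bound for the optimal gradient). *Let $f\in\mathcal F_L$, $x\in X$ and $\varepsilon:=|\nabla f(x)-\bar g|>0$. Then*
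$$r(x)\ge\frac{\varepsilon}{4\kappa(\varepsilon/L)}.\tag{5}$$
*Conversely, for every $\varepsilon>0$ with $\kappa(\varepsilon/L)\ge32$, there are a quadratic $f\in\mathcal F_L$ and a point $x\in X$ with $|\nabla f(x)-\bar g|\ge7\varepsilon/16$ and $r(x)\le4\varepsilon/\kappa(\varepsilon/L)$.*

**Proof.** Write $r=r(x)$ and $h=\varepsilon/L$. Since $h\le D$, we have $\kappa(h)\ge1$ and may assume $r\le\varepsilon/2$. Let $p$ attain $r$, let $\bar x$ be a solution, and put
$$a:=p\cdot(\bar x-x)\ge0,\qquad b:=\bar g\cdot(x-\bar x)\ge0,\qquad t:=4(a+b)/\varepsilon.$$
As $|p-\bar g|\ge\varepsilon/2$, one of $p,\bar g$ has norm at least $\varepsilon/4$. The cap of height $t$ in that direction contains both $x$ and $\bar x$. Hence
$$|x-\bar x|\le w(h+t)\le(h+t)\kappa(h).$$
Cocoercivity of the gradient [14, Theorem 2.1.5] gives
$$\varepsilon^2/L\le(\nabla f(x)-\bar g)\cdot(x-\bar x)\le r|x-\bar x|-a-b.$$
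Thus $\varepsilon(h+t/4)\le r(h+t)\kappa(h)$, which implies (5). For the converse take $f=f_1$ and $x=y$ in Lemma 2. □

For any $X$, (5) gives $\varepsilon^2\le4LDr$. For a ball of radius $R$ we have $w(h)\le2\sqrt{2Rh}$, and the bound improves to $\varepsilon^3\le128LRr^2$.

We turn to computation. An oracle called at $x\in R^n$ returns a random vector $G$. Conditionally on the past, $G$ has mean $\nabla f(x)$ and satisfies $E|G-\nabla f(x)|^2\le\sigma^2$. A method knows $X$, $L$ and $\sigma$, may be randomized, and is charged only for oracle calls. Let $\mathcal N(\varepsilon,\beta)$ be the least number of calls with which some method finds $\bar g$ to within $\varepsilon$, with probability at least $1-\beta$, for every $f\in\mathcal F_L$ and every such oracle.

For later use, we prove the next two lemmas for convex functions on $R^n$ that satisfy
$$f(y)\le f(x)+g\cdot(y-x)+\tfrac L2|y-x|^2+\eta|y-x|\qquad\text{for all }x,y\text{ and }g\in\partial f(x),\tag{6}$$
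where $\eta\ge0$ is known. The mean of the oracle is then a fixed selection $g(x)\in\partial f(x)$. The class $\mathcal F_L$ is the case $\eta=0$.

An *optimal subgradient* on a compact convex set $Y$ is a vector $v\in\partial f(z)$, for some $z\in Y$, such that $v\cdot(y-z)\ge0$ on $Y$. Such a $z$ is a minimizer on $Y$, and every minimizer has such a $v$.

The following is Lan's accelerated method [10]. We include the argument because we need the deterministic and random errors separately.

**Lemma 3.** *Assume (6). Let $Y$ be compact and convex, and contained in the ball of radius $R$ about a given $z_0\in Y$. For $\Delta>0$ and $0<\beta<1$, a point $x\in Y$ with $f(x)\le\min_Yf+\Delta$ can be found with probability at least $1-\beta$ in*
$$O\Big(1+R\sqrt{L/\Delta}+\frac{(\sigma+\eta)^2R^2}{\beta^2\Delta^2}\Big)$$
*calls.*

**Proof.** Put $x_0=z_0$, $\alpha_t=2/(t+1)$ and $B=4L+(\sigma+\eta)N^{3/2}/R$. For $t=1,\dots,N$, let $G_t$ be the oracle's answer at $y_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$. Let $z_t$ be the projection of $z_{t-1}-tG_t/B$ on $Y$, and set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.

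Let $z$ minimize $f$ on $Y$. Write $d_t=|z_t-z_{t-1}|$, $\zeta_t=G_t-g(y_t)$ and $S_t=\frac12t(t+1)(f(x_t)-f(z))$. Convexity and (6) give the first inequality below, and the projection gives the second:
$$S_t\le S_{t-1}+t\,g(y_t)\cdot(z_t-z)+Ld_t^2+t\eta d_t,$$
$$t\,G_t\cdot(z_t-z)\le\tfrac B2\big(|z_{t-1}-z|^2-|z_t-z|^2-d_t^2\big).$$
Use $B\ge4L$, maximize over $d_t$ and sum. This yields
$$S_N\le\tfrac12BR^2+\sum_t\frac{t^2(|\zeta_t|+\eta)^2}{B}+\Big|\sum_tt\,\zeta_t\cdot(z_{t-1}-z)\Big|.$$
The last sum is a martingale with second moment at most $4\sigma^2R^2N^3$. Hence
$$f(x_N)-f(z)\le4LR^2/N^2+W,$$
where $W\ge0$ and $EW\le7(\sigma+\eta)R/\sqrt N$. Apply Markov's inequality to $W$. □

When $\bar g$ is not small, nearly optimal points lie in a thin cap, and we can restart on shrinking balls as in [8]. When $\bar g$ is small, these balls may miss the solution set. One further step makes the answer correct in that case also. For $h\le D$ put
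$$K(h):=\sum_{j\ge0,\ 4^jh\le D}2^j\kappa(4^jh).$$
By Lemma 1(iii) and (2),
$$\kappa(h)\le K(h)\le12\kappa(h)\big(1+\log_2(12\kappa(h))\big).\tag{7}$$

**Lemma 4.** *Let $0<h<D$ and $\gamma=Lh$, and assume (6) with $\eta\le\gamma/2$. There is a method that makes*
$$O\big(K(h)+(\sigma+\eta)^2\kappa(h)^2/\gamma^2\big)$$
*calls and, with probability at least $3/4$, returns a vector within $4\gamma$ of every optimal subgradient on $X$.*

**Proof.** We first note that if $v\in\partial f(z)$ is an optimal subgradient on $Y$, then
$$x\in Y,\quad f(x)\le f(z)+\gamma h\quad\Longrightarrow\quad|g(x)-v|\le2\gamma.\tag{8}$$
Indeed, for $|d|=h$, (6) gives
$$f(z)+v\cdot d\le f(z)+v\cdot(x+d-z)\le f(x+d)\le f(z)+g(x)\cdot d+2\gamma h.$$

(The method.) Write $w_j=w(4^jh)$, and let $J$ be the least integer with $4^Jh\ge D$. Let $B(x,R)$ denote a closed ball. Start from any $x_J\in X$.

1. For $j=J-1,\dots,0$, obtain $x_j$ from Lemma 3 on $X\cap B(x_{j+1},w_{j+1})$, with $\Delta=4^j\gamma h$ and failure probability $(3/4)^j/48$.
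2. Obtain $y$ from Lemma 3 on $Y:=X\cap B(x_0,5w_0)$, with $\Delta=\gamma h$ and failure probability $1/12$.
3. If $|y-x_0|>2w_0$, return $0$. Otherwise return the average of $1+\lfloor48\sigma^2/\gamma^2\rfloor$ oracle answers at $y$.

With probability at least $3/4$, all the minimizations succeed and the average, if taken, is within $\gamma/2$ of $g(y)$. Assume this event. Let $\bar g\in\partial f(\bar x)$ be any optimal subgradient on $X$.

($|\bar g|\ge\gamma$.) Since $f(x)-f(\bar x)\ge\bar g\cdot(x-\bar x)$, any $x\in X$ with $f(x)\le f(\bar x)+\gamma H$ shares a cap of height $H$ with $\bar x$. We have $|x_J-\bar x|\le D=w_J$. By descending induction, $\bar x$ is feasible in each subproblem and $|x_j-\bar x|\le w_j$. Likewise $\bar x\in Y$ and $|y-\bar x|\le w_0$. So the average is returned, and (8) bounds its error by $5\gamma/2$.

($|\bar g|<\gamma$.) The answer $0$ is acceptable, so suppose $|y-x_0|\le2w_0$. Let $z$ minimize $f$ on $Y$, with optimal subgradient $v$. If $|z-x_0|<5w_0$, then $z$ minimizes $f$ on $X$ by convexity, and (8) applies with $X$ and $\bar g$.

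Otherwise $|z-y|\ge3w_0$. By Lemma 1(ii), $X$ contains $B(m,h)$, where $m=(y+z)/2$. Since $|m-x_0|\le7w_0/2$ and $h\le w_0$, this ball lies in $Y$. Consequently
$$h|v|\le v\cdot(m-z)\le\tfrac12(f(y)-f(z))\le\tfrac12\gamma h.$$
By (8), $|g(y)-\bar g|\le2\gamma+\gamma/2+\gamma$. The returned vector has error at most $4\gamma$.

(The count.) We have $w_{j+1}\le4w_j$ and $1\le\kappa(4^jh)\le12\cdot2^{-j}\kappa(h)$ for $j<J$. By Lemma 3, stage $j$ therefore takes
$$O\big(2^j\kappa(4^jh)+(4/9)^j(\sigma+\eta)^2\kappa(h)^2/\gamma^2\big)$$
calls. Steps 2 and 3 obey the bound for $j=0$. Summation finishes the proof. □

We can now state the main result.

**Theorem 2** (Sample complexity of the optimal gradient). *There are absolute constants $c_1,c_2>0$ such that, for every $X$ as above, $\sigma\ge0$, $0<\varepsilon\le LD$ and $0<\beta\le1/8$,*
$$c_1\frac{\sigma^2\kappa(\varepsilon/L)^2}{\varepsilon^2}\le\frac{\mathcal N(\varepsilon,\beta)}{\log(1/\beta)}\le c_2\Big(K(\varepsilon/L)+\frac{\sigma^2\kappa(\varepsilon/L)^2}{\varepsilon^2}\Big).\tag{9}$$
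*If also $\varepsilon\le\sigma$, then up to absolute constants*
$$\mathcal N(\varepsilon,\beta)\asymp\frac{\sigma^2\kappa(\varepsilon/L)^2}{\varepsilon^2}\log\frac1\beta.\tag{10}$$

**Proof** (Upper bound). Apply Lemma 4 with $h=\varepsilon/(16L)$ and $\eta=0$. Then $\kappa(h)\le16\kappa(\varepsilon/L)$ and
$$K(h)=\kappa(h)+2\kappa(4h)+4K(16h)\le28K(\varepsilon/L).$$
Run the method $\lceil8\log(1/\beta)\rceil$ times. By the Azuma–Hoeffding inequality, with probability at least $1-\beta$ more than half of the outputs are within $\varepsilon/4$ of $\bar g$. Return an output that is within $\varepsilon/2$ of more than half of the outputs. On this event one exists, and its error is at most $3\varepsilon/4$.

(Lower bound). Let $\sigma>0$ and $h=7\varepsilon/L$. If $\kappa(h)\ge32$, take $f_0$ and $c$ from Lemma 2. Otherwise take $f_0=0$ and any $c$ with $|c|=3\varepsilon$. In both cases, with $f_1=f_0+c\cdot x$,
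$$\bar g(f_0)=0,\qquad|\bar g(f_1)|>2\varepsilon,\qquad|c|\le\frac{96\varepsilon}{\kappa(h)}\le\frac{672\varepsilon}{\kappa(\varepsilon/L)}.$$
For the objective $f_i$, let the oracle return $\nabla f_i(x)+\sigma\zeta c/|c|$, with a fresh standard normal $\zeta$. Wherever it is made, a call amounts to one normal observation with mean $i|c|$ and variance $\sigma^2$.

A successful method with $N$ calls thus gives a test between two laws with Kullback–Leibler divergence $I=N|c|^2/(2\sigma^2)$, with both error probabilities at most $\beta$. The two error probabilities of any test sum to at least $e^{-I}/2$ [17, Chapter 2]. Hence
$$N\ge\frac{2\sigma^2}{|c|^2}\log\frac1{4\beta}\ge\frac{2\sigma^2}{3|c|^2}\log\frac1\beta.$$

Finally, (7) gives $K=O(\kappa^2)$, so (9) implies (10). □

The lower bound remains valid if each call reveals the whole sampled function $f_i(x)+\sigma\zeta\,c\cdot x/|c|$. It therefore covers sample average approximation and every other estimator based on such samples.

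Recall that $X$ is *strongly convex* if, for some $a>0$, it contains the ball of radius $a|x-y|^2$ about the midpoint of any two of its points $x,y$.

**Corollary 1** (The extreme orders). *Fix $X$, $L$, $\sigma>0$ and $\beta\le1/8$, and let $\varepsilon\to0$. Then $\mathcal N=\Omega(\varepsilon^{-3})$ and $\mathcal N=O(\varepsilon^{-4})$. Moreover:*

*(i) $\mathcal N=O(\varepsilon^{-3})$ if and only if $X$ is strongly convex.*

*(ii) $\mathcal N=\Omega(\varepsilon^{-4})$ if the boundary of $X$ in $R^n$ contains a non-degenerate segment, and $\mathcal N=o(\varepsilon^{-4})$ otherwise.*

**Proof.** By (10), $\mathcal N$ has the order of $w(\varepsilon/L)^2\varepsilon^{-4}$. The two general bounds follow from (2).

If $X$ is strongly convex, two points of a cap of height $h$ satisfy $a|x-y|^2\le h$. Conversely, $w(h)=O(\sqrt h)$ implies strong convexity by Lemma 1(ii). This proves (i).

By compactness, $\lim_{h\to0}w(h)>0$ exactly when some supporting hyperplane meets $X$ in more than one point. This proves (ii). □

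In particular, on every polytope $\{x\mid Ax\ge b\}$ with more than one point, approximating an optimal multiplier takes $\Omega(\varepsilon^{-4})$ samples in the worst case.

This is not caused by $\bar g$ being close to zero. In the proof of Lemma 2, take fixed distinct points $y,z\in C(e,0)$ and $h\le|z-y|/32$, and add $t\,e\cdot x$ to both objectives, for any $t\ge0$. The minimum principle gains the non-positive term $t\,e\cdot(z-\bar x)$, so (4) still holds. The first optimal gradient is now $te$, and the second is still at distance at least $5Lh/16$ from it.

We next show that the term $K$ in (9) is also needed, including the logarithm that it contains for a ball. Consider
$$X_p:=\{(s,z)\in R\times R^{n-1}\mid|s|^p+|z|^p\le1\},\qquad2\le p<\infty,$$
and the cylinder $X_\infty:=\{(s,z)\mid|s|\le1,\ |z|\le1\}$. Let $V=\{0\}\times R^{n-1}$.

The construction smooths a maximum of affine functions, as in Guzmán and Nemirovski [7], and hides it in a random frame, as in Woodworth and Srebro [18]. It uses two interlaced families of affine functions, so that two different optimal gradients remain possible until the last call.

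**Lemma 5.** *Let $X=X_p$. Let $\nu$ be an outer normal to $X$ at $y$, with $0<|\nu|\le1/2$. Suppose that the components in $V$ satisfy $\nu_V=\mu y_V$, and put $\rho=|y_V|$. Let $0<\theta\le1/12$ and the integer $N\ge1$ satisfy*
$$0\le\mu\le\theta^2,\qquad3\theta^2\rho^2(1-6\theta)^N\ge|\nu|^2,\qquad n\ge1+N+\frac{2200N^2}{\theta|\nu|^2}.\tag{11}$$
*Then every randomized method that makes $N$ exact evaluations of $f$ and $\nabla f$ misses $\bar g(f)$ by at least $|\nu|/2$, with probability at least $3/8$, for some $f\in\mathcal F_1$.*

**Proof.** Choose $\delta_1,\dots,\delta_N>0$ with $\delta_{t+1}^2=(1-6\theta)\delta_t^2$ and $\sum_t\delta_t^2=\rho^2$. Put $b_t=3\theta^2\sum_{i=t}^N\delta_i^2$. Since $\sum_{i\ge t}\delta_i^2\le\delta_t^2/(6\theta)$, we have $\delta_1^2\ge6\theta\rho^2$, and (11) gives
$$b_t-\theta\delta_t^2\le-\tfrac12\theta\delta_t^2\le-|\nu|^2\qquad(t\le N).\tag{12}$$

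Let $e_1,\dots,e_N$ be a uniformly random orthonormal system in $V$. Let $y_0,\nu_0$ be the components of $y,\nu$ orthogonal to $V$. By rotational symmetry,
$$y':=y_0+\sum_t\delta_te_t$$
lies in $X$ and has the outer normal
$$\nu':=\nu_0+\mu\sum_t\delta_te_t,\qquad|\nu'|=|\nu|.$$
Define
$$a_t(x):=b_t-\theta\delta_t\,e_t\cdot x\quad(t\le N),\qquad a_{N+1}:=b_{N+1}:=0,$$
$$m_t(x):=\nu_0\cdot(y_0-x)+\mu\sum_{i<t}\delta_i(\delta_i-e_i\cdot x)\quad(t\le N+1).$$
Each of $a_t$ and $a_t+m_t$ is $1$-Lipschitz and at most $1+|x|$ in absolute value. For $t\le N$ put
$$F_t(x):=\max\Big\{2|x|-8,\ \max_{i\le t}a_i(x),\ \max_{i\le t}(a_i+m_i)(x)\Big\},$$
and let $F^A:=\max\{F_N,0\}$ and $F^B:=\max\{F_N,m_{N+1}\}$.

For each of these functions $F$, denote by the corresponding lower case letter its Moreau envelope $f(x)=\min_z\{F(z)+\frac12|z-x|^2\}$. Then $f\in\mathcal F_1$. Its gradient is $x-z$, where the minimizer $z$ is characterized by $x-z\in\partial F(z)$.

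(The optimal gradients.) We have $m_t(y')=0$, so (12) gives $F^A(y')=0=\min F^A$. Hence $\bar g(f^A)=0$.

At $z=y'+\nu'$ we have $m_t(z)\le0$ and $a_t(z)\le-|\nu|^2$ for $t\le N$, and $2|z|-8<-4$. On the other hand, $m_{N+1}(x)=\nu'\cdot(y'-x)$ equals $-|\nu|^2$ at $z$. Thus $-\nu'\in\partial F^B(z)$ and $\nabla f^B(y')=-\nu'$. So $y'$ is a solution and $\bar g(f^B)=-\nu'$.

(Agreement.) Put $\alpha=\theta\delta_N/33$. We claim that if
$$|e_i\cdot x|\le\alpha|x|\qquad\text{for }t\le i\le N,\tag{13}$$
then $f_t$, $f^A$ and $f^B$ have the same value and gradient at $x$.

Let $z$ be the minimizer defining $f_t(x)$. Since $F^A,F^B\ge F_t$, it suffices to show that $a_s(z)$ and $(a_s+m_s)(z)$ are at most $F_t(z)$ for $t<s\le N+1$. If $|z|\ge9$, this follows from $2|z|-8\ge1+|z|$.

Otherwise $|x|\le11$, because $F_t$ is $2$-Lipschitz. The piece $2|z|-8$ is inactive at the origin, so $x-z\in\partial F_t(z)$ gives
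$$(1+\lambda)z=x-\sum_k\lambda_kg_k.$$
Here $\lambda,\lambda_k\ge0$, $\sum_k\lambda_k\le1$, and the $g_k$ are the gradients of the affine pieces of $F_t$. Therefore
$$-11\alpha\le e_t\cdot z\le\theta\delta_t+11\alpha,\qquad|e_i\cdot z|\le11\alpha\quad(i>t).$$
With $S=\theta^2\sum_{t\le i<s}\delta_i^2$, we obtain
$$a_s(z)-a_t(z)\le-3S+\theta^2\delta_t^2+22\alpha\theta\delta_t\le-\tfrac43S,$$
$$m_s(z)-m_t(z)\le\theta^2\sum_{t\le i<s}(\delta_i^2+11\alpha\delta_i)\le\tfrac43S.$$
The claim follows.

(The random frame.) Run the method, answering its $t$-th query $x^t$ with $f_t$. Then $x^t$ depends only on $e_1,\dots,e_{t-1}$ and on the method's own randomness. Given these, $e_i$ is uniform on a unit sphere in a subspace of dimension at least $n-1-N$, for each $i\ge t$. By Chebyshev's inequality and a union bound, (13) fails for some $x^t$ with probability at most
$$\frac{N^2}{\alpha^2(n-1-N)}\le\frac14.$$
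The last step uses $\alpha^2\ge\theta|\nu|^2/550$, which follows from (12).

So with probability at least $3/4$ the method gives the same output for $f^A$ and $f^B$, and then it errs by at least $|\nu|/2$ for one of them. Averaging over the frame and the two objectives proves the lemma. □

**Theorem 3** (Complexity at all noise levels on balls and cylinders). *Let $X=X_p$ with $2\le p\le\infty$, and let $L=1$. There are absolute constants $\varepsilon_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $n\ge C\varepsilon^{-5}$ and every $\sigma\ge0$,*
$$\mathcal N(\varepsilon,\tfrac18)\asymp\begin{cases}\varepsilon^{-1/2}\log(1/\varepsilon)+\sigma^2\varepsilon^{-3},&p=2,\\[2pt]\varepsilon^{-1+1/p}+\sigma^2\varepsilon^{-4+2/p},&2<p\le\infty,\end{cases}$$
*with constants depending only on $p$. The upper bounds hold for all $n\ge2$.*

**Proof.** We first show that $h^{1/p}\le w(h)\le5h^{1/p}$, the left inequality for $h\le1$. This is clear for $p=\infty$. For finite $p$, the cap $s\ge1-h$ gives the left inequality.

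Let $\|\cdot\|$ be the norm with unit ball $X_p$, so that $\|x\|\le|x|\le\sqrt2\|x\|$. If $x,y$ lie in a cap of height $h$, their midpoint $m$ satisfies $1-\|m\|\le h$. Clarkson's inequality, applied to the two Euclidean components, gives
$$\|(x-y)/2\|^p\le1-\|m\|^p\le ph.$$
This proves the right inequality.

Hence $K(\varepsilon)\le5\varepsilon^{-1+1/p}\sum_j2^{-j(1-2/p)}$, where the sum has $O(\log(1/\varepsilon))$ terms. Theorem 2 now gives the upper bounds, and also the terms containing $\sigma$ in the lower bounds.

An exact oracle is admissible for every $\sigma$. It remains to apply Lemma 5 with the following choices.

- For $p=2$, take a unit vector $y\in V$, $\nu=3\varepsilon y$, $\mu=\theta^2=3\varepsilon$ and $N=\lfloor\log(1/\varepsilon)/(12\theta)\rfloor$. Then $(1-6\theta)^N\ge e^{-12\theta N}\ge\varepsilon$.
- For $2<p<\infty$, take a boundary point $y=(s,z)$ with $s>0$ and $\rho=|z|=(3\varepsilon)^{1/p}$. Take $\nu=3\varepsilon(s^{p-1},\rho^{p-2}z)$, $\theta=(3\varepsilon)^{1-1/p}$ and $N=\lfloor1/(12\theta)\rfloor$. Then $\mu=\theta^2$, $3\varepsilon(1-3\varepsilon)\le|\nu|\le3\varepsilon=\theta\rho$ and $(1-6\theta)^N\ge1/2$.
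- For $p=\infty$, take $y=(1,z)$ with $|z|=1$, $\nu=(3\varepsilon,0)$, $\mu=0$, $\theta=3\varepsilon$ and $N=\lfloor1/(12\theta)\rfloor$.

In each case, for small $\varepsilon$, we have $|\nu|>2\varepsilon$, $\theta\ge3\varepsilon$ and $N=O(1/\varepsilon)$. So (11) holds when $n\ge C\varepsilon^{-5}$, and $N$ calls do not suffice. □

Thus with exact gradients on a high-dimensional ball, the optimal gradient is found almost quadratically faster than the usual bound indicates. It is nevertheless harder than approximate stationarity by a logarithmic factor. We do not determine the noise-free complexity for each individual set. It cannot equal $K$ in general, since cutting plane methods are faster in fixed dimension.

We close with non-smooth objectives. Burke and Ferris [3] showed that the set of optimal subgradients is the same at every solution, so it takes the place of $\bar g$.

**Theorem 2a** (Sample complexity for a non-smooth convex program). *Let $0<\varepsilon\le\min\{\sigma,LD\}$, $0<\beta\le1/8$ and $0\le\eta\le\varepsilon/32$. Consider the convex functions on $R^n$ that satisfy*
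$$|g-g'|\le L|x-x'|+\eta\qquad\text{for all }g\in\partial f(x),\ g'\in\partial f(x').\tag{14}$$
*Up to absolute constants, the minimax number of calls needed to find, with probability at least $1-\beta$, a vector within $\varepsilon$ of every optimal subgradient on $X$ is*
$$\frac{\sigma^2\kappa(\varepsilon/L)^2}{\varepsilon^2}\log\frac1\beta.$$

**Proof.** The class contains $\mathcal F_L$, so the lower bound of Theorem 2 applies. Integrating (14) along a segment gives (6). With $\gamma=\varepsilon/16$ we have $\eta\le\gamma/2$ and $\sigma+\eta\le2\sigma$. Lemma 4 and (7) therefore give accuracy $\varepsilon/4$, for all optimal subgradients at once, with probability at least $3/4$ in $O(\sigma^2\kappa(\varepsilon/L)^2/\varepsilon^2)$ calls. The repetition and selection in the proof of Theorem 2 complete the argument. □

A restriction of the form $\eta=O(\varepsilon)$ is necessary. For a unit vector $e$, the function $f(x)=\eta\max\{0,\,e\cdot x-\min_{y\in X}e\cdot y\}$ satisfies (14), and both $0$ and $\eta e$ are optimal subgradients. No vector is within $\varepsilon$ of both when $\eta>2\varepsilon$.
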